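\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\title{Stein Guidance through Rejection Probabilities:\\
A Short Proof of the Depth-Uniform Sampling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Guidance steers a diffusion with value queries and corrects whole paths
by independence Metropolis--Hastings. Zhu, Wang, Chen, and Lu proved that its
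total variation error decays faster than any power of the number of updates,
uniformly in guidance depth, with a prefactor controlled by Bellman error and
pool noise. We give a short, self-contained proof of their full theorem. The
small quantity in our argument is the rejection probability, in place of the
centered importance weight. Since it is bounded and ignores normalization, one
pointwise inequality separates the two sources of error. A single elementary
martingale estimate supplies the remaining moments. The proof also shows that
a lower moment of the Bellman error suffices.
\end{abstract}

\section{Introduction}

Inference-time guidance adapts a pretrained diffusion model to a reward without
further training. If $P$ is the path law of the model on a grid of $n$ steps
and $\phi>0$ is the reward, the goal is to draw from
\begin{equation}\label{eq:target}
\Pi_n(\dd x_{0:n})=\mathcal Z^{-1}\phi(x_n)P(\dd x_{0:n}),
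\qquad \mathcal Z=\E_P\phi(X_n).
\end{equation}
Steering with approximate value functions misses this law, and one would like
to remove the bias with a number of trajectories that does not grow with the
\emph{guidance depth} $n$.

\citet{zhu2026stein} achieve this with Stein Guidance. Each step selects one of
$K$ centered Gaussian candidates by its value, and $m$ Metropolis--Hastings
(MH) updates correct the completed paths. Their main theorem gives a total
variation (TV) error of order $m^{-p}$ for every $p\ge1$, uniformly in $n$ and
$K$. Its prefactor vanishes as the values become exact and the grid is refined.
The proof passes through about a dozen intermediate statements in three
appendices, most of which serve to show that the normalized path weight is
close to one in a high moment. This raises a question:
\begin{center}
\emph{Can the sampling error be bounded without showing that the weight is
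close to one?}
\end{center}

We show that it can. \textbf{The sampling error is controlled by powers of the
MH rejection probability, which lies in $[0,1]$ and does not see the
normalizing constant.} These two properties reduce the central change of
measure to a two-case inequality. We also compare each centered pool with the
independent Gaussians that generate it, so that one martingale lemma handles
both the pool average and the path weights. The result is the full theorem
(Theorem~\ref{thm:main}), proved from Taylor's formula, the standard $L^q$
inequalities, and a coupling.

The only earlier proof we know is that of \citet{zhu2026stein}.
Table~\ref{tab:comparison} compares the two arguments. We keep their two
factorizations of the path weight and use classical facts about the
independence sampler. All of these are proved below, and
Appendix~\ref{app:related} credits their sources.

\begin{table}[t]
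\centering\small
\caption{Ingredients of the two proofs at decay order $p$. Here $W$ is the
normalized path weight.}
\label{tab:comparison}
\smallskip
\begin{tabularx}{\linewidth}{@{}l*{2}{>{\raggedright\arraybackslash}X}@{}}
\toprule
Step & \citet{zhu2026stein} & This paper\\
\midrule
Small quantity & $W-1$ & rejection probability\\
Pool average & Gaussian rotation inequality & Lemma~\ref{lem:martingale}\\
Product of pool averages & quadratic smoothness of $L^q$ & Lemma~\ref{lem:martingale}\\
Moments of $W$ & separate Taylor recursion & Lemma~\ref{lem:martingale}\\
Density of target to ideal law & third product martingale & not needed\\
Change of measure & three-factor H\"older inequality & pointwise inequality~\eqref{eq:pointwise}\\
Start of the MH chain & maximal coupling, overlap bound & treated as one more proposal\\
Highest weight or density moment & $4p+4$ & $2p+2$\\
\bottomrule
\end{tabularx}
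\end{table}

\section{The Obstruction: Two Errors under Two Laws}
\label{sec:obstruction}

The path weight is proportional to $e^BM_n$, where $B$ is the accumulated
Bellman error and $M_n$ is a mean-one product that carries the pool noise.
The size of $M_n-1$ is naturally estimated under the proposal law $\cQ$. The
theorem measures $B$ under a different, ideal law, namely the path marginal of
$M_n\cQ$. To bound the centered weight, one must exponentiate $B$, divide by an
unknown normalizer, and pass from one law to the other. The original proof pays
for these operations with high moments of an auxiliary density.

The rejection probability needs less. It is controlled by
$\min\{1,|B-a+\log M_n|\}$ for \emph{any} constant $a$, so there is nothing to
exponentiate or normalize. Where $M_n\ge1/2$, the law $\cQ$ is at most twice
$M_n\cQ$. Where $M_n<1/2$, the pool noise $2|M_n-1|$ already exceeds the
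truncation level one. Lemma~\ref{lem:rejection} consists of these two cases.

\section{The Sampler: Centered Pools and Whole-Path Correction}
\label{sec:sampler}

This section recalls the algorithm of \citet{zhu2026stein}. Fix a horizon $T$,
a step size $h=T/n$, and a start $X_0=x_\star\in\R^{d_x}$. For $0\le k<n$, let
$P_k(x,\cdot)$ be the law of $x+hb_k(x)+\sqrt h\,\sigma_k(x)Z$ with
$Z\sim N(0,I_d)$, and put $P=\delta_{x_\star}\prod_kP_k$. The value functions
$H_0,\ldots,H_n$ are fixed, measurable, finite, and positive, with $H_n=\phi$.
They define local normalizers, tilted kernels, and the ideal path law:
\[
G_k=P_kH_{k+1},\qquad
K_k^H(x,\dd y)=\frac{P_k(x,\dd y)H_{k+1}(y)}{G_k(x)},\qquad
\Pi_n^H=\delta_{x_\star}\prod_{k<n}K_k^H .
\]

\paragraph{One complete proposal.}
Let $K\ge2$. At step $k$, draw fresh independent
$\xi_1,\ldots,\xi_K\sim N(0,I_d)$ and form the candidates
\begin{equation}\label{eq:pool}
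Z_i=\sqrt{\frac K{K-1}}\Bigl(\xi_i-\frac1K\sum_{j=1}^K\xi_j\Bigr),\qquad
Y_i=X_k+hb_k(X_k)+\sqrt h\,\sigma_k(X_k)Z_i .
\end{equation}
Note that $Z_i\sim N(0,I_d)$ and $\sum_iZ_i=0$. Record the pool average
$S_k=K^{-1}\sum_iH_{k+1}(Y_i)$, choose $J=i$ with probability
$H_{k+1}(Y_i)/(KS_k)$, and move to $X_{k+1}=Y_J$. The finished path receives the
weight
\begin{equation}\label{eq:weight}
R=H_0(x_\star)\prod_{k<n}\frac{S_k}{H_k(X_k)} .
\end{equation}
We write $\cQ$ for the joint law of all variables drawn in one proposal, and
set $W=R/\mathcal Z$.

\paragraph{Outer correction.}
Start from one proposal. In each of $m$ updates, draw an independent proposal
with weight $R'$ and an independent $u\sim\mathrm{Uniform}(0,1)$. Replace the
current proposal, of weight $R$, if $u\le R'/R$. Let $\nu_m$ be the law of the
path held at the end.

\section{The Depth-Uniform Sampling Bound}
\label{sec:theory}

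The hypotheses are exactly those of \citet[Section~4]{zhu2026stein}.

\begin{assumption}[Bounded values, curvature, and noise]\label{ass:regularity}
For constants $0<c_0\le C_0<\infty$ and $L_2,\Sigma<\infty$ independent of $n$
and $K$, each $H_{k+1}$ with $0\le k<n$ is $C^2$, and on all of $\R^{d_x}$,
\[
c_0\le H_{k+1}\le C_0,\qquad
\|\nabla^2H_{k+1}\|_{\rm op}\le L_2,\qquad
\|\sigma_k\|_{\rm op}\le\Sigma .
\]
\end{assumption}

\paragraph{Bellman error and pool noise.}
Exact values satisfy $H_k=G_k$. The accumulated Bellman error $B$, its centered
norm $\cA_q$, and the pool noise level $\delta$ are
\[
B=\sum_{k<n}\log\frac{G_k(X_k)}{H_k(X_k)},\qquad
\cA_q=\inf_{a\in\R}\|B-a\|_{L^q(\Pi_n^H)},\qquad
\delta=\sqrt{\frac{Th}{K-1}}\le T .
\]

\begin{theorem}[Sampling error; \citealp{zhu2026stein}]\label{thm:main}
Let Assumption~\ref{ass:regularity} hold and let $p\ge1$ be real. Then for all
$n\ge1$, $K\ge2$, and integers $m\ge p$,
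\begin{equation}\label{eq:main}
\|\nu_m-\Pi_n\|_{\TV}\le
\min\Bigl\{1,\frac{C_p}{m^p}\min\Bigl\{1,
\Bigl(\cA_{2p+2}^2+\frac{Th}{K-1}\Bigr)^{(p+1)/2}\Bigr\}\Bigr\},
\end{equation}
where $C_p$ depends only on $p,T,d,c_0,C_0,L_2,\Sigma$. The endpoint marginals
obey the same estimate, and a run evaluates $Kn(m+1)$ candidates.
\end{theorem}

Here $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$. The proof is completed in
Section~\ref{sec:main-proof}. It rests on the probability that a state of
normalized weight $w>0$ rejects a fresh proposal,
\begin{equation}\label{eq:r}
r(w)=\E_{\cQ}(1-W/w)_+ .
\end{equation}
With $q=2p+2$ and norms taken under $\cQ$, we prove
\[
\|\nu_m-\Pi_n\|_{\TV}\le Cm^{-p}\|r(W)\|_q^{p+1}
\qquad\text{and}\qquad
\|r(W)\|_q\le C(\cA_q+\delta).
\]
The other branch of the inner minimum in~\eqref{eq:main} comes from $r\le1$.

\paragraph{Decay order and Bellman moments.}
Theorem~\ref{thm:main} ties three exponents to the one parameter $p$. Changing
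the exponents in the last step of the proof unties them.

\begin{corollary}[Separate exponents]\label{cor:exponents}
Let Assumption~\ref{ass:regularity} hold, and let $q\ge2$, $0<s<q$, and
$\gamma>0$. For all $n\ge1$, $K\ge2$, and integers $m\ge\max\{1,s-1\}$,
\[
\|\nu_m-\Pi_n\|_{\TV}\le Cm^{-\gamma}\min\{1,\cA_q+\delta\}^s,
\]
where $C$ depends only on $q,s,\gamma,T,d,c_0,C_0,L_2,\Sigma$.
\end{corollary}

In particular, $\cA_{2p+2}$ in~\eqref{eq:main} can be replaced by $\cA_q$ for
any $q>p+1$, with a constant that also depends on $q$.

\section{Conclusion}

The depth-uniform guarantee for Stein Guidance follows from two facts: the path
weight has bounded moments, and rejections are rare when Bellman error and pool
noise are small. Proving the second fact directly removes the auxiliary density
and the centered complete-weight estimates from the analysis.

\clearpage\appendix
\noindent\textbf{Guide to the appendices.}
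Appendix~\ref{app:related} attributes the ingredients. The proof then moves
from one pool (Appendix~\ref{app:pools}) to one path
(Appendix~\ref{app:paths}) to the outer chain (Appendix~\ref{app:mh}), and it
relies on none of the cited papers. Throughout, $q\ge2$ is real and
Assumption~\ref{ass:regularity} is in force. The letter $C$ denotes a constant
that may change between occurrences and depends only on
$q,T,d,c_0,C_0,L_2,\Sigma$.

\section{Earlier Work and Scope}
\label{app:related}

The sampler and Theorem~\ref{thm:main} are due to \citet{zhu2026stein}, who
build on the pool-based MH correction of \citet{zhulu}. From their proof we
retain the weighting identity~\eqref{eq:identity}, the cancellation of the
linear term in a centered pool, the factorizations~\eqref{eq:factor}, and the
plan of following a coupling bound by the scalar inequality~\eqref{eq:scalar}.

Coupling independence samplers through common draws is classical
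\citep{liu,corcoran,rr}. Offering the initial state of one chain as the first
proposal of the other is a device of \citet{middleton}. \citet{djkw} combine
these couplings with moments of the rejection probability to obtain polynomial
rates. The acceptance bound in Lemma~\ref{lem:coupling}, with its proof, is
Lemma~1 of \citet{dl}. Estimating rejection by a log acceptance ratio is also
standard; see \citet{eberle}. Lemma~\ref{lem:martingale} is a crude form of the
familiar combination of the inequality of \citet{burkholder} with Gronwall's
lemma. \citet{rio} and \citet{huang} give sharper bounds for sums and products,
respectively.

Our contribution is the route through these tools: the separation of the two
errors inside the rejection probability (Lemma~\ref{lem:rejection}), and the
reduction of the pool and path moments to one lemma. We do not optimize $C_p$.
The theorem leaves it unspecified, and ours grows faster in $p$ than the one
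that can be extracted from the original proof. The other results of
\citet{zhu2026stein}, such as their lower bound for sequential Monte Carlo, are
outside our scope.

\section{Centered Pools: Weighting and Fluctuations}
\label{app:pools}

\subsection{One martingale estimate}
The following lemma is used three times: across the $K$ candidates of a pool,
and across the $n$ time steps for each of two products.

\begin{lemma}[Square-root accumulation]\label{lem:martingale}
Let $\varepsilon\ge0$, and let $U_0=0,U_1,\ldots,U_\ell$ be a martingale in
$L^q$ with
\[
\|U_{k+1}-U_k\|_q\le\frac{\varepsilon}{\sqrt\ell}\,(1+\|U_k\|_q),
\qquad 0\le k<\ell .
\]
Then $\|U_\ell\|_q\le\varepsilon\exp\{q(2+\varepsilon)^q\}$.
\end{lemma}
\begin{proof}
Put $\Delta=U_{k+1}-U_k$ and $v_k=\varepsilon^q+\E|U_k|^q$. Both $\varepsilon$
and $\|U_k\|_q$ are at most $v_k^{1/q}$, so
$\|\Delta\|_q\le(1+\varepsilon)v_k^{1/q}/\sqrt\ell$. Taylor's formula gives
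\[
|U_k+\Delta|^q\le|U_k|^q+q|U_k|^{q-2}U_k\Delta
+q^2(|U_k|+|\Delta|)^{q-2}\Delta^2 .
\]
The linear term has mean zero. By H\"older's inequality,
\[
v_{k+1}-v_k\le q^2(\|U_k\|_q+\|\Delta\|_q)^{q-2}\|\Delta\|_q^2
\le\frac{q^2(2+\varepsilon)^q}{\ell}\,v_k .
\]
Since $v_0=\varepsilon^q$, iteration yields
$v_\ell\le\varepsilon^q\exp\{q^2(2+\varepsilon)^q\}$.
\end{proof}

\subsection{One guided step}
Fix $k$ and condition on the history $\cF_k$ before pool $k$ is drawn, with
$X_k=x$. In this subsection, expectations and norms are conditional. Abbreviate
$H=H_{k+1}$, $S=S_k$, $G=G_k(x)$, $\mu=x+hb_k(x)$, and $\sigma=\sigma_k(x)$.

\begin{lemma}[Pool identity and pool moments]\label{lem:pool}
For every measurable $f\ge0$,
\begin{equation}\label{eq:identity}
\E[Sf(Y_J)]=P_k(Hf)(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:local}
\|S-H(Y_J)\|_q\le C\sqrt h,\qquad \|S-G\|_q\le\frac{Ch}{\sqrt K}.
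\end{equation}
\end{lemma}
\begin{proof}
Averaging over $J$ turns $Sf(Y_J)$ into $K^{-1}\sum_iH(Y_i)f(Y_i)$, and each
$Y_i$ has law $P_k(x,\cdot)$. This proves~\eqref{eq:identity}.

For a unit vector $e$, Taylor's formula gives
$e^\top\nabla H(y)\le H(y+e)-H(y)+L_2/2\le C_0+L_2/2$. Thus $H$ is Lipschitz,
and $\|S-H(Y_i)\|_q\le\max_j\|H(Y_j)-H(Y_i)\|_q\le C\sqrt h$ for each $i$.
Every selection probability is at most $C_0/(c_0K)$, so
\[
\E|S-H(Y_J)|^q\le\frac{C_0}{c_0K}\sum_i\E|S-H(Y_i)|^q\le Ch^{q/2}.
\]

For the second bound, remove the affine part of $H$ by setting
\[
g(z)=H(\mu+\sqrt h\,\sigma z)-H(\mu)-\sqrt h\,\nabla H(\mu)^\top\sigma z .
\]
Then $g(0)=0$ and $|\nabla g(z)|\le hL_2\Sigma^2|z|$, whence
\begin{equation}\label{eq:g}
|g(z)-g(z')|\le Ch\,(|z|+|z'|)\,|z-z'| .
\end{equation}
The linear part drops out of $S$ because $\sum_iZ_i=0$, and out of $G$ because
the noise has mean zero. Therefore
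\[
S-G=\frac1K\sum_i\{g(\xi_i)-\E g(\xi_i)\}
+\frac1K\sum_i\{g(Z_i)-g(\xi_i)\}.
\]
The first average is a sum of $K$ independent centered terms, each of norm at
most $Ch/K$ by~\eqref{eq:g}. Lemma~\ref{lem:martingale}, with $\ell=K$ and
$\varepsilon=Ch/\sqrt K\le CT$, bounds its norm by $Ch/\sqrt K$. In the second
average, $Z_i-\xi_i$ is a centered Gaussian vector with covariance
$2(1-\sqrt{1-1/K})I_d\preceq(2/K)I_d$. By~\eqref{eq:g} and Cauchy--Schwarz,
\[
\|g(Z_i)-g(\xi_i)\|_q
\le Ch\,\bigl\||Z_i|+|\xi_i|\bigr\|_{2q}\,\bigl\||Z_i-\xi_i|\bigr\|_{2q}
\le\frac{Ch}{\sqrt K}.\qedhere
\]
\end{proof}

\section{Complete Paths: Weights and Rejection Probabilities}
\label{app:paths}

From now on, unmarked expectations and norms are taken under $\cQ$.

\subsection{Two factorizations of the weight}
Dividing each pool average by its conditional mean, or by the selected value,
gives the products
\[
M_j=\prod_{k<j}\frac{S_k}{G_k(X_k)},\qquad
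N_j=\prod_{k<j}\frac{S_k}{H_{k+1}(X_{k+1})}.
\]
All numerators and denominators lie in $[c_0,C_0]$. By~\eqref{eq:weight} and
$H_n=\phi$,
\begin{equation}\label{eq:factor}
R=H_0(x_\star)e^BM_n=\phi(X_n)N_n .
\end{equation}

\begin{lemma}[Path laws and path moments]\label{lem:paths}
The measures $M_n\cQ$ and $\cP:=W\cQ$ are probability laws with path marginals
$\Pi_n^H$ and $\Pi_n$, respectively. Moreover,
\[
\|M_n-1\|_q\le C\delta,\qquad \|W\|_q\le C .
\]
\end{lemma}
\begin{proof}
Applying~\eqref{eq:identity} to $f$ and to $f/H_{k+1}$ gives
\[
\E[M_{k+1}f(X_{k+1})\mid\cF_k]=M_k\,K_k^Hf(X_k),\qquad
\E[N_{k+1}f(X_{k+1})\mid\cF_k]=N_k\,P_kf(X_k),
\]
where $f$ may also depend on $X_{0:k}$. Taking $f=1$ shows that $M$ and $N$ are
mean-one martingales. By induction on $k$, the path has law $\Pi_n^H$ under
$M_n\cQ$ and law $P$ under $N_n\cQ$. Since $W=\phi(X_n)N_n/\mathcal Z$, it has
law $\Pi_n$ under $W\cQ$.

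Next, $h/\sqrt K\le\delta/\sqrt n$ and $\sqrt h=\sqrt T/\sqrt n$. Conditioning
on $\cF_k$ and using~\eqref{eq:local}, we get
\[
\|M_{k+1}-M_k\|_q\le\frac{C\delta}{\sqrt n}\|M_k\|_q,\qquad
\|N_{k+1}-N_k\|_q\le\frac{C}{\sqrt n}\|N_k\|_q .
\]
Apply Lemma~\ref{lem:martingale} with $\ell=n$ to $M_k-1$, with
$\varepsilon=C\delta\le CT$, and to $N_k-1$, with $\varepsilon=C$. This gives
$\|M_n-1\|_q\le C\delta$ and $\|N_n\|_q\le C$. Finally, $W\le(C_0/c_0)N_n$.
\end{proof}

\subsection{Separating Bellman error from pool noise}
We now carry out the two-case argument of Section~\ref{sec:obstruction} for the
rejection probability~\eqref{eq:r}.

\begin{lemma}[Rejections are rare]\label{lem:rejection}
We have $\|r(W)\|_q\le4(\cA_q+\|M_n-1\|_q)$. Consequently,
\begin{equation}\label{eq:rare}
\|r(W)\|_q\le C\min\{1,\cA_q+\delta\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $a\in\R$, and put $\theta=B-a+\log M_n$ and $D=\min\{1,|\theta|\}$.
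By~\eqref{eq:factor}, $\theta$ differs from $\log W$ by a constant. If primes
denote an independent proposal, then
\[
(1-W'/W)_+=(1-e^{\theta'-\theta})_+\le\min\{1,|\theta-\theta'|\}\le D+D' .
\]
Averaging over the primed proposal gives $r(W)\le D+\E D$, so
$\|r(W)\|_q\le2\|D\|_q$. We claim that
\begin{equation}\label{eq:pointwise}
D\le2M_n^{1/q}|B-a|+2|M_n-1| .
\end{equation}
If $M_n<1/2$, the last term exceeds one. If $M_n\ge1/2$, then $2M_n^{1/q}\ge1$
and $|\log M_n|\le2|M_n-1|$. So~\eqref{eq:pointwise} holds in both cases.

By Lemma~\ref{lem:paths}, $\|M_n^{1/q}(B-a)\|_q=\|B-a\|_{L^q(\Pi_n^H)}$. Taking
norms in~\eqref{eq:pointwise} and then the infimum over $a$ proves the first
assertion. The second follows from $\|M_n-1\|_q\le C\delta$ and $r\le1$.
\end{proof}

\section{Outer Metropolis--Hastings: From Rejections to Sampling Error}
\label{app:mh}

\subsection{Coupling with a stationary chain}
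We offer all $m+1$ proposals of the algorithm, including its initial state, to
a stationary chain. The two chains agree as soon as the stationary one accepts.

\begin{lemma}[Coupling and acceptance bounds]\label{lem:coupling}
For every integer $m\ge0$ and every $w>0$,
\[
\|\nu_m-\Pi_n\|_{\TV}\le\E[W\,r(W)^{m+1}],\qquad
1-r(w)\ge\frac1{w+\E W^2}.
\]
\end{lemma}
\begin{proof}
An MH update preserves $\cP$, because the measure of accepted moves,
\[
\min\{W(\omega),W(\omega')\}\,\cQ(\dd\omega)\,\cQ(\dd\omega'),
\]
is symmetric. Draw $\omega_*\sim\cP$, proposals
$\omega_0,\ldots,\omega_m\sim\cQ$, and uniforms $u_0,\ldots,u_m$, all
independently. The algorithm starts at $\omega_0$ and processes
$(\omega_j,u_j)$ for $1\le j\le m$. A second chain starts at $\omega_*$ and
processes $(\omega_j,u_j)$ for $0\le j\le m$. Its final path has law $\Pi_n$ by
Lemma~\ref{lem:paths}.

Suppose that the second chain first accepts at index $j$, so that
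$u_j\le W(\omega_j)/W(\omega_*)$. If $j=0$, both chains are then at $\omega_0$.
If $j\ge1$, the algorithm holds some $\omega_i$ with $i<j$. The second chain
rejected $\omega_i$, which forces $W(\omega_i)<W(\omega_*)$. Hence the
algorithm accepts $\omega_j$ too. In either case the chains agree from then on.
They can end apart only if $\omega_*$ rejects all $m+1$ proposals, an event of
probability $\E_{\cP}\,r(W)^{m+1}=\E[W\,r(W)^{m+1}]$.

For the second bound, Jensen's inequality under $\cP$ gives
\[
1-r(w)=\E\min\{1,W/w\}=\E_{\cP}\frac1{\max\{w,W\}}
\ge\frac1{w+\E_{\cP}W}=\frac1{w+\E W^2}.\qedhere
\]
\end{proof}

\subsection{Proof of the sampling bound}
\label{sec:main-proof}
Of the $m+1$ rejections, $p+1$ produce the small prefactor and the other $m-p$
produce the decay in $m$. For the latter we use
\begin{equation}\label{eq:scalar}
x^t(1-x)^\gamma\le\Bigl(\frac{\gamma}{t+\gamma}\Bigr)^\gamma,
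\qquad 0\le x\le1,\quad t\ge0,\quad\gamma>0,
\end{equation}
with $0^0=1$. This holds because the left side is largest at
$1-x=\gamma/(t+\gamma)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q=2p+2$, and write $r=r(W)$ and $V=W+\E W^2$.
Lemma~\ref{lem:paths} gives $\|V\|_q\le C$, and Lemma~\ref{lem:coupling} gives
$(1-r)^{-1}\le V$. By~\eqref{eq:scalar} with $t=m-p$ and $\gamma=p$, we have
$r^{m-p}\le(p/m)^pV^p$. Since $W\le V$, the coupling bound and Cauchy--Schwarz
yield
\[
\|\nu_m-\Pi_n\|_{\TV}
\le\Bigl(\frac pm\Bigr)^p\E\bigl[(Vr)^{p+1}\bigr]
\le\Bigl(\frac pm\Bigr)^p\|V\|_q^{p+1}\|r\|_q^{p+1}
\le\frac{C}{m^p}\min\{1,\cA_q+\delta\}^{p+1},
\]
where the last step is~\eqref{eq:rare}. As
$(\cA_q+\delta)^2\le2(\cA_q^2+\delta^2)$ and TV distance never exceeds one,
this proves~\eqref{eq:main}. Events about $X_n$ are events about the path, so
the endpoint bound follows. The run generates $m+1$ proposals, each with $n$
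pools of $K$ candidates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
Keep the notation $r,V$, and let $C$ also depend on $s,\gamma$.
Use~\eqref{eq:scalar} with $t=m+1-s\ge0$, noting that
$t+\gamma\ge\min\{1,\gamma/s\}(m+1)$. This gives
$Wr^{m+1}\le Cm^{-\gamma}V^{\gamma+1}r^s$. By Lemma~\ref{lem:coupling} and
H\"older's inequality,
\[
\|\nu_m-\Pi_n\|_{\TV}
\le Cm^{-\gamma}\,\|V^{\gamma+1}\|_{q/(q-s)}\,\|r\|_q^s .
\]
Lemma~\ref{lem:paths} holds at every fixed order and so bounds the first norm,
while~\eqref{eq:rare} bounds the second.
\end{proof}

\end{document}
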